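\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\N{\mathbb N}
\def\B{\mathcal B}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\I{\mathcal I}
\def\En{\mathcal E}
\def\pstar{\mathcal P^*}
\def\allone{\mathbf 1}
\def\eps{\varepsilon}

\begin{document}

\title{The Rate of Non-Bayesian Social Learning on Dependent Random Digraphs in Class $\pstar$ with a Self-Confidence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the linear non-Bayesian learning rule eliminates false states on a random time-varying digraph in Class $\pstar$. The network is independent of the signals but may be dependent in time, and all agents are assumed eventually to give the truth positive weight. We require either that all self-confidences exceed a threshold, or that the non-zero ones do and the joint signal distribution has full support. We show that, almost surely and at all times, the largest false belief is bounded above and below by powers of the survival probability of a killed random walk on the realized network, up to a random factor that does not depend on time. This determines the learning exponent up to constant factors, however slowly it grows. It follows that false beliefs decay exponentially in the number of $\gamma$-epochs, whatever their durations, and for a family of sparsely communicating networks we obtain the exact exponent. Under our threshold condition, these results strengthen the learning theorem of Parasnis, Franceschetti and Touri, answer their question about rates, and prove their conjecture on dependent digraphs. Two examples show that their theorem fails if no condition is added.
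\end{abstract}

\section{INTRODUCTION}

People who form an opinion about a product or a policy rarely have enough evidence of their own, so they also rely on their acquaintances. Such contact is irregular, and a period of intense discussion may be followed by a long silence. It therefore matters not only whether a community finds the truth, but also how the history of its contacts determines the error that remains at a given time.

A standard model for this situation is due to Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi~\cite{jmst}. Each agent applies Bayes' rule to her private signal and averages the result with her neighbors' beliefs. Parasnis, Franceschetti and Touri~\cite{pft} studied this rule on random digraphs. Their main theorem asserts almost-sure learning when the weighted adjacency matrices are independent, belong to Class $\pstar$, and produce infinitely many \emph{$\gamma$-epochs} of bounded duration. These are time intervals in which every agent influences a sufficiently well-informed set of agents. The theorem gives no rate. Its authors ask for asymptotic and non-asymptotic rates in terms of the number of epochs, and they conjecture that the matrices need not be independent.

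We address both problems by comparing the beliefs with a linear recursion that involves no signals. Given a false state, multiply the self-confidence of each agent who can distinguish it from the truth by a constant $q<1$. Products of the resulting \emph{discounted} matrices describe a killed random walk, and we show that they govern the rate of learning.

Our positive results concern Class $\pstar$ networks that are independent of the signals and in which all agents eventually give the truth positive weight. For the rule of~\cite{jmst} we also need a threshold condition that is absent from~\cite{pft} (Assumption~\ref{a:gap}): either all self-confidences are at least some $\delta>0$, or the non-zero ones are and every signal vector has positive probability. In this setting we contribute the following.
\begin{enumerate}
\item \textbf{\textit{Two-Sided Rate Bounds:}} Theorem~\ref{thm:main} bounds each false belief above and below by discounted products of the realized matrices. For the largest false belief, the bounds hold at all times with a single random prefactor, whose tail we estimate when all priors on the truth are positive. Neither connectivity nor independence in time is assumed.
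\item \textbf{\textit{Rates in Terms of Epochs:}} Theorem~\ref{thm:epochs} shows that disjoint epochs of strengths $\gamma_1,\gamma_2,\ldots$ and of arbitrary durations reduce the false beliefs to $O(\exp(-c\sum_k\gamma_k))$.
\item \textbf{\textit{Exact Exponents:}} For a fixed strongly connected network that is used sparsely, with positive priors and with some agent unable to detect some false state, Corollary~\ref{cor:sparse} gives the exact exponent. It does not depend on the strength of the signals.
\item \textbf{\textit{The Need for an Additional Condition:}} Examples~\ref{eg:correlated} and~\ref{eg:vanishing} satisfy all the hypotheses of Theorem~1 of~\cite{pft}, as stated in its arXiv version, and yet learning fails. They show that neither requirement in the second form of our condition can be deleted.
\end{enumerate}

\textit{Related works:} For static networks, the rate of linear pooling is bounded in~\cite{jmt}. It is identified with a Lyapunov exponent in~\cite{kayaalp}, where it is also observed that one self-confident and poorly informed agent limits the rate. That analysis relies on stationarity. For log-linear pooling, non-asymptotic rates on uniformly strongly connected digraphs are given in~\cite{nou}. Networks whose communication weights vanish are treated in~\cite{mtj,uj,orc}. The most recent of these works,~\cite{orc}, allows general aggregation rules and bounds the exponential rate per unit of time, on a fixed graph with deterministic weights of a common order $\lambda_t$ such that $t\lambda_t\to\infty$. In our setting the rate per unit of time may be zero, and the task is to find the right time scale.

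Several of our tools are borrowed. Class $\pstar$ for dependent chains is due to Touri and Nedi\'c~\cite{tn}, and the martingale estimates for the belief in the true state follow~\cite{jmst,pft}. Our key lemma is a statement about detecting a path hidden in noise, a problem studied in~\cite{achz,bp}. The combination of fractional powers, coarse-graining and a change of measure is familiar from directed polymers~\cite{lacoin}. What we add is a coarse-graining by the number of visits to informed agents, whose cost is controlled by the Class $\pstar$ property.

Section~\ref{sec:formulation} sets up the model, and Section~\ref{sec:pstar} describes Class $\pstar$ and discounted chains. The theorems are stated and proved in Section~\ref{sec:main} and applied in Section~\ref{sec:applications}. Section~\ref{sec:conclusion} concludes, and auxiliary lemmas are proved in the appendix.

\textbf{Notation:} Let $[n]:=\{1,\ldots,n\}$ and $\N_0:=\N\cup\{0\}$. Vector inequalities are entry-wise, $\allone$ is the all-ones vector, and $I$ is the identity matrix. A \emph{chain} is a sequence $\{A(t)\}_{t=0}^\infty$ of row-stochastic matrices. For any matrix sequence we write $A(t_2:t_1):=A(t_2-1)\cdots A(t_1)$, with $A(t:t):=I$. The \emph{maximal inequality} is the fact that a non-negative supermartingale ever exceeds $L$ times its initial value with probability at most $1/L$.

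\section{PROBLEM FORMULATION}\label{sec:formulation}

\subsection{The Non-Bayesian Learning Model}

\subsubsection{Beliefs and Observations}

There are $n$ agents and a finite set $\Theta$ of states, of which $\theta^*$ is the true one. Agent $i$ holds a probability distribution $\mu_{i,t}$ on $\Theta$ at time $t$, and $\mu_t(\theta)$ is the vector with entries $\mu_{i,t}(\theta)$. The priors $\mu_{i,0}$ are deterministic.

The signal vectors $\omega_t=(\omega_{1,t},\ldots,\omega_{n,t})$, $t\in\N$, are i.i.d.\ with distribution $l(\cdot|\theta^*)$ on a finite set $S=S_1\times\cdots\times S_n$. Their coordinates may be correlated. Agent $i$ knows the marginal distribution $l_i(\cdot|\theta)$ of her signal in each state $\theta$, and
\[
l_0:=\min_{i,\theta}\min_{s\in S_i}l_i(s|\theta)>0 .
\]
The agents in $\I_\theta:=\{i: l_i(\cdot|\theta)\neq l_i(\cdot|\theta^*)\}$ are said to be \emph{informed} about $\theta$. Let $\Theta^*:=\{\theta:\I_\theta=\emptyset\}$. We reserve the word \emph{false} for the states outside $\Theta^*$, and we assume that there is at least one. As in~\cite{pft}, $\theta^*$ is \emph{identifiable} if $\Theta^*=\{\theta^*\}$, and a set of agents is \emph{observationally self-sufficient} if it meets $\I_\theta$ for every false $\theta$.

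\subsubsection{Network Structure and the Update Rule}

The network is a random chain $\{A(t)\}$ whose entry $a_{ij}(t)$ is the weight that agent $i$ gives to agent $j$. We call $a_{ii}(t)$ her \emph{self-confidence}. Beliefs evolve according to
\begin{equation}\label{eq:rule}
\mu_{i,t+1}(\theta)=a_{ii}(t)\,\mathrm{BU}_{i,t+1}(\theta)+\sum_{j\neq i}a_{ij}(t)\mu_{j,t}(\theta),\qquad
\mathrm{BU}_{i,t+1}(\theta):=\frac{l_i(\omega_{i,t+1}|\theta)\mu_{i,t}(\theta)}{m_{i,t}(\omega_{i,t+1})},
\end{equation}
where $m_{i,t}(s):=\sum_\theta l_i(s|\theta)\mu_{i,t}(\theta)$ is her forecast of her next signal.

\subsection{Forecasts and Convergence to the Truth}

We measure the error of the network by
\[
\Delta(t):=\max_{\theta\notin\Theta^*}\max_{i\in[n]}\mu_{i,t}(\theta).
\]
If $\Delta(t)\to0$, then every agent's forecast of any fixed number of future signals converges to their true distribution. This is called \emph{weak merging to the truth}. If $\theta^*$ is identifiable, then $\Delta(t)\to0$ is equivalent to \emph{asymptotic learning}, that is, to $\mu_t(\theta^*)\to\allone$.

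\section{Class $\pstar$ and Discounted Chains}\label{sec:pstar}

Let $\{\F_t\}$ be a filtration such that $A(t)$ is $\F_{t+1}$-measurable, and let $\F_\infty:=\sigma(\bigcup_t\F_t)$.

\begin{definition}[\textbf{Class $\pstar$}~\cite{tn}]
The chain belongs to Class $\pstar$ if there are a number $p^*>0$ and $\F_t$-measurable stochastic vectors $\pi(t)\geq p^*\allone$ such that
\begin{equation}\label{eq:aps}
\E[\pi^T(t+1)A(t)\mid\F_t]=\pi^T(t)\quad\text{for all }t\in\N_0 .
\end{equation}
\end{definition}

The class used in~\cite{pft} is the special case of independent matrices and deterministic $\pi(t)$. The definition above also covers, for instance, every doubly stochastic random chain, whatever its dependence in time.

\begin{definition}[\textbf{Discounted chain}]
For a false state $\theta$ and $q\in(0,1)$, let $A_{\theta,q}(t)$ be obtained from $A(t)$ by multiplying $a_{ii}(t)$ by $q$ for each $i\in\I_\theta$. Put
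\[
y^{(q)}_t(\theta):=A_{\theta,q}(t:0)\mu_0(\theta),\qquad Y_q(t):=\max_{\theta\notin\Theta^*}\|y_t^{(q)}(\theta)\|_\infty .
\]
\end{definition}

Consider a walker who starts at agent $i$ at time $t$ and moves backwards in time according to the rows of the matrices. She is killed with probability $1-q$ whenever she uses the self-loop of an informed agent. Then $y^{(q)}_{i,t}(\theta)$ is her probability of survival, weighted by the prior at her final position. Note that $Y_q(t)$ is $\F_t$-measurable, non-increasing in $t$, and at most $1$. By Jensen's inequality,
\begin{equation}\label{eq:compare}
Y_q(t)^r\leq Y_{q^r}(t)\leq Y_q(t)\quad\text{for all }r\geq1,
\end{equation}
so changing $q$ changes $\log Y_q(t)$ by at most a constant factor.

\section{The Main Result and its Derivation}\label{sec:main}

We recall the connectivity notion of~\cite{pft} and attach a running total to it.

\begin{definition}[\textbf{$\gamma$-epoch}~\cite{pft}]
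Let $\gamma>0$. An integer interval $[t_s,t_f]$ is a $\gamma$-epoch if every agent $i$ has an observationally self-sufficient set $\mathcal O_i$ with the following property: for each $j\in\mathcal O_i$ there is a time $t\in(t_s,t_f]$ with $a_{jj}(t)\geq\gamma$ and $(A(t:t_s))_{ji}\geq\gamma$.
\end{definition}

Let $\Gamma(t)$ be the supremum of $\sum_k\gamma_k$ over all families of disjoint subintervals of $[0,t-1]$ whose $k$-th member is a $\gamma_k$-epoch. Our assumptions are as follows.

\begin{enumerate}[I]
\item\label{a:prior} \textbf{(The truth is not excluded).} Almost surely there is a time $t$ at which $\mu_{i,t}(\theta^*)>0$ for all $i$.
\item\label{a:pstar} \textbf{(Class $\pstar$).} The chain $\{A(t)\}$ belongs to Class $\pstar$.
\item\label{a:indep} \textbf{(Exogenous network).} The signal sequence is independent of $\F_\infty$.
\item\label{a:gap} \textbf{(Self-confidence threshold).} There is a $\delta\in(0,1]$ for which one of the following holds:
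\begin{enumerate}[(a)]
\item $a_{ii}(t)\geq\delta$ for all $i$ and $t$;
\item $a_{ii}(t)\in\{0\}\cup[\delta,1]$ for all $i$ and $t$, and $l(s|\theta^*)>0$ for all $s\in S$.
\end{enumerate}
\end{enumerate}

Assumptions~\ref{a:prior}--\ref{a:indep} follow from those of~\cite{pft}. Case (a) is the strong feedback property, and the requirement on $l$ in case (b) holds whenever different agents' signals are independent.

A \emph{constant} is a positive number that depends only on the signal model $(n,\Theta,\theta^*,l)$, on $p^*$ and $\delta$, and on the parameter $\eps$ when there is one. The letters $c$ and $C$ denote constants that may change from line to line.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:prior}--\ref{a:gap} hold, and let $\eps\in(0,1)$. There are a constant $q\in(0,1)$, a finite random variable $\kappa\geq1$, and random variables $Q_t\geq1$ with $\E[Q_t\mid\F_\infty]\leq C$, such that:
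\begin{enumerate}[(i)]
\item Almost surely, for all times $t$, all agents $i$ and all false states $\theta$,
\[
\kappa^{-1}\,y^{(l_0)}_{i,t}(\theta)^{1+\eps}\leq\mu_{i,t}(\theta)\leq\kappa\,Q_t^2\,y^{(q)}_{i,t}(\theta)^{1-\eps}.
\]
\item Almost surely, for all times $t$,
\[
\kappa^{-1}\,Y_{l_0}(t)^{1+\eps}\leq\Delta(t)\leq\kappa\,Y_q(t)^{1-\eps}.
\]
\item If $\ell:=\max_i\log(1/\mu_{i,0}(\theta^*))$ is finite, then $\P\big(\log\kappa>Ch(h+\ell)\big)\leq Ce^{-h}$ for all $h\geq1$.
\end{enumerate}
\end{theorem}

Put $\Lambda(t):=-\log Y_{1/2}(t)$. By~\eqref{eq:compare}, Part (ii) gives
\[
c\Lambda(t)-\log\kappa\leq-\log\Delta(t)\leq C\Lambda(t)+\log\kappa .
\]
Thus $\Lambda(t)$ is the order of the learning exponent on almost every realization of the network. In particular, the events $\{\Delta(t)\to0\}$ and $\{\Lambda(t)\to\infty\}$ coincide almost surely. Our second theorem expresses the upper bound in terms of epochs.

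\begin{theorem}\label{thm:epochs}
Under Assumptions~\ref{a:prior}--\ref{a:gap}, there is a finite random variable $\kappa$, satisfying Part (iii) of Theorem~\ref{thm:main}, such that almost surely
\[
\Delta(t)\leq\kappa\,e^{-c\Gamma(t)}\quad\text{for all }t\in\N_0 .
\]
Hence, almost surely on the event $\{\Gamma(t)\to\infty\}$, all beliefs weakly merge to the truth, and all agents learn $\theta^*$ if it is identifiable.
\end{theorem}

The hypotheses of~\cite{pft} give infinitely many disjoint $\gamma$-epochs with a fixed $\gamma$, by the second Borel--Cantelli lemma, so they imply $\Gamma(t)\to\infty$. Section~\ref{sec:sparse} shows that the order $\Gamma(t)$ is attained on some networks. On others, Theorem~\ref{thm:main} says much more.

\begin{example}
Take three agents with positive priors, of whom only agent $1$ has informative signals. Let $A(0)=I$. During the phase $[2^k,2^{k+1})$, agent $1$ and a partner give each other weight $1/2$ and the remaining agent is isolated. The partner is agent $2$ for even $k$ and agent $3$ for odd $k$. Every epoch contains a change of phase, so $\Gamma(t)=O(\log t)$. However, the discounted $2\times2$ block has spectral radius less than $1$, and the last two phases completed before time $t$ have length at least $t/8$. Hence $Y_q(t)$, and with it $\Delta(t)$, decays exponentially in $t$.
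\end{example}

\subsection*{Using Paths and Class $\pstar$ to Analyze the Rate of Learning}

Assumptions~\ref{a:prior}--\ref{a:gap} are in force for the rest of this section. We call a non-negative random variable $Z$ \emph{controlled} if $\P(Z>L)\leq C/L$ for all $L>0$. We write $\E_\omega:=\E[\,\cdot\mid\F_\infty]$ for the average over the signals, and $\B_t:=\F_t\vee\sigma(\omega_1,\ldots,\omega_t)$. By Assumption~\ref{a:indep}, \eqref{eq:aps} remains true with $\B_t$ in place of $\F_t$.

\medskip\noindent\textbf{\textit{1) Expansion of the Update Rule along Paths:}} Fix a false state $\theta$ and put
\[
\xi_{i,r}:=\frac{l_i(\omega_{i,r+1}|\theta)}{l_i(\omega_{i,r+1}|\theta^*)},\qquad
M_{i,r}:=\frac{m_{i,r}(\omega_{i,r+1})}{l_i(\omega_{i,r+1}|\theta^*)}.
\]
Both lie in $[l_0,1/l_0]$, and $\xi_{i,r}=1$ for $i\notin\I_\theta$. A \emph{path} of length $t$ is a sequence $x=(x_0,\ldots,x_t)$ of agents. It \emph{stays} at time $r<t$ if $x_r=x_{r+1}$. The time $r$ is a \emph{visit} if, in addition, $x_r\in\I_\theta$. Let $N(x)$ be the number of visits, and let
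\[
a(x):=\prod_{r<t}a_{x_{r+1}x_r}(r),\qquad W(x):=\prod_{r:\,x\text{ stays}}\xi_{x_r,r},\qquad U(x):=\prod_{r:\,x\text{ stays}}M_{x_r,r}.
\]
The weights $a(x)$ of the paths of length $t$ with $x_t=i$ sum to one, and we write $\langle f\rangle_{i,t}$ for the corresponding average of $f(x)$. Iterating~\eqref{eq:rule} gives
\begin{equation}\label{eq:paths}
\mu_{i,t}(\theta)=\big\langle\mu_{x_0,0}(\theta)\,W/U\big\rangle_{i,t},\qquad\text{whereas}\qquad
y^{(q)}_{i,t}(\theta)=\big\langle\mu_{x_0,0}(\theta)\,q^{N}\big\rangle_{i,t}.
\end{equation}
Define $\E^x[\,\cdot\,]:=\E_\omega[W(x)\,\cdot\,]$. Under $\E^x$ the network is frozen and the signal vectors are still independent. The distribution of $\omega_{r+1}$ is reweighted by $\xi_{x_r,r}$ if $r$ is a visit of $x$, and it is unchanged otherwise.

\medskip\noindent\textbf{\textit{2) Control of the Non-Linear Factor:}} All the non-linearity in~\eqref{eq:paths} is contained in $U$. We bound it in terms of the forecast errors
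\[
d_t:=\max\Big\{\Big|\frac{m_{i,t}(s)}{l_i(s|\theta^*)}-1\Big|: a_{ii}(t)>0,\ s\in S_i\Big\},\qquad \En_t:=\sum_{r<t}d_r^2,
\]
where $\max\emptyset:=0$. Lemma~\ref{lem:energy} shows that $\En_\infty<\infty$ almost surely. Lemma~\ref{lem:normalizer} shows that for all constants $p\geq1$ and $b>0$ there is a constant $C_0$ such that
\begin{align}
&\sup_{t}\max_i\ e^{-C_0\En_t}\langle U^p\rangle_{i,t}\quad\text{is controlled},\label{eq:Uplus}\\
&\E^x\big[U(x)^{-p}e^{-C_0\En_t}\big]\leq e^{bN(x)}\quad\text{for every path $x$ of length $t$ with }a(x)>0.\label{eq:Uminus}
\end{align}

\medskip\noindent\textbf{\textit{3) Detection of a Hidden Path:}} Since $\E_\omega W(x)=1$, the factor $W$ produces no decay on average. We obtain decay from a single statistic that has mean at most one under $\E_\omega$ but is exponentially large in $N(x)$ under $\E^x$, for most paths $x$. The difficulty is that the visits may be spread over an arbitrarily long time, and the statistic is not allowed to know where they are.

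In case (a) of Assumption~\ref{a:gap}, call a visit $r$ \emph{confirmed} if $r+1$ is also a visit. In case (b), call every visit confirmed. Lemma~\ref{lem:probe} provides a constant $\chi\leq1$ and functions $\psi_r$ of $(\omega_{r+1},\omega_{r+2})$ with $|\psi_r|\leq1$ such that
\begin{align}
&\E\prod_{r\in D}(1+u\psi_r)=1\quad\text{for all finite }D\subset\N_0\text{ and all real }u,\label{eq:null}\\
&\E^x\psi_r\geq0\ \text{ for all $x$ and $r$},\qquad \E^x\psi_r\geq\chi\ \text{ if $r$ is a confirmed visit of $x$}.\label{eq:planted}
\end{align}

\begin{lemma}\label{lem:key}
There are constants $\alpha,\beta\leq1/4$ and random variables $T_t\geq1/2$ with $\E_\omega T_t\leq1$ such that, on setting $f_t(x):=e^{\beta N(x)}\,\E^x[T_t^{-\alpha}]$ for paths $x$ of length $t$, the random variable $\Phi:=\sup_t\max_i\langle f_t\rangle_{i,t}$ is controlled.
\end{lemma}

\begin{proof}
Put $w:=p^*\delta$, $z:=w^2/2$ and $u:=\chi w^3/16$, so that $2u^2/z=u\chi w/4$. Choose an integer $K\geq1$ with
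\begin{equation}\label{eq:K}
\log(2K/w)+1-u\chi wK/4\leq-2 .
\end{equation}

\emph{Step 1: a random path.} By~\eqref{eq:aps}, $\pi^T(t')A(t':t)$ is a bounded martingale in $t'\geq t$. Its limit $\bar\pi^T(t)$ satisfies $\bar\pi^T(t+1)A(t)=\bar\pi^T(t)$ and $\E[\bar\pi(t)\mid\F_t]=\pi(t)$. The distributions $\bar\pi_{x_t}(t)a(x)$ on paths of length $t$ are therefore consistent. Enlarging the probability space, let $X=(X_0,X_1,\ldots)$ have these conditional marginals given $\F_\infty$. Then
\begin{equation}\label{eq:law}
\P\big((X_0,\ldots,X_t)=x\mid\F_t\big)=\pi_{x_t}(t)\,a(x).
\end{equation}
Let $\G_t:=\F_t\vee\sigma(X_0,\ldots,X_t)$. Given $\F_\infty$ and $(X_t,X_{t+1},\ldots)$, the distribution of $(X_0,\ldots,X_t)$ is $a(x)1_{\{x_t=X_t\}}$, which depends only on $\F_t$ and $X_t$. By the symmetry of conditional independence,
\begin{equation}\label{eq:markov}
\P(B\mid\G_t)=\P(B\mid\F_t,X_t)\quad\text{for all }B\in\F_\infty\vee\sigma(X_t,X_{t+1},\ldots).
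\end{equation}

\emph{Step 2: locating the visits.} For $r<t$, let
\[
g(r,t):=\P(r\text{ is one of the last $K$ visits of $X$ in }[0,t)\mid\F_t),\qquad\text{so that}\qquad\sum_{r<t}g(r,t)\leq K .
\]
Divide the visits of $X$ into consecutive blocks of $K$. Block $k\geq0$ begins at the time $\tau_k$ of visit number $kK+1$, with $\tau_k:=\infty$ if there is no such visit. For a visit $r$ in block $k$, put
\[
H_r:=\inf\{g(r,t): t\in\N,\ r<t\leq\tau_{k+1}\}.
\]
We claim that for every $r\in\N_0$ and $v>0$,
\begin{equation}\label{eq:H}
\P(H_r<v\mid\G_{r+1})\leq v/w\quad\text{on the event that $r$ is a visit.}
\end{equation}
Let $\sigma$ be the first $t>r$ with $g(r,t)<v$. This is a stopping time for $\{\F_t\}$. Let $B$ be the event that $\sigma<\infty$ and $[r+1,\sigma)$ contains fewer than $K$ visits. If $r$ is a visit and $H_r<v$, then $B$ occurs. By~\eqref{eq:markov}, $\P(B\mid\G_{r+1})=b_{X_{r+1}}$ for some $\F_{r+1}$-measurable $b_1,\ldots,b_n\geq0$. Using~\eqref{eq:law},
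\[
\sum_{j\in\I_\theta}\pi_j(r+1)a_{jj}(r)\,b_j=\P(r\text{ is a visit},\,B\mid\F_{r+1})
=\sum_{t>r}\E\big[1_{\{\sigma=t\}}\,g(r,t)\mid\F_{r+1}\big]\leq v .
\]
If $r$ is a visit and $j=X_{r+1}$, then $a_{jj}(r)>0$ almost surely, so $\pi_j(r+1)a_{jj}(r)\geq w$. This proves~\eqref{eq:H}.

\emph{Step 3: cost and gain of a block.} Call a visit $r$ \emph{useful} if it is confirmed and $H_r\geq z$. Given $\G_{r+1}$, a visit $r$ is confirmed with probability at least $w$. This is trivial in case (b). In case (a), on $\{X_{r+1}=j\}$, the probability is $\E[\pi_j(r+2)a_{jj}(r+1)\mid\F_{r+1}]/\pi_j(r+1)\geq w$ by~\eqref{eq:law}. Together with~\eqref{eq:H}, this shows that a visit is useful with conditional probability at least $w-z/w=w/2$.

Let $J_k\in[0,K]$ be $K$ minus the number of visits in block $k$ that are not useful. Define
\[
\zeta_k:=\log(2K/H_{\tau_k})+2u^2K/z-u\chi J_k\quad\text{if }\tau_k<\infty,\qquad\zeta_k:=-1\quad\text{otherwise}.
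\]
Each $\tau_k+1$ is a stopping time for $\{\G_t\}$. With $\mathcal H_k:=\G_{\tau_k+1}$, the variable $\zeta_k$ is $\mathcal H_{k+1}$-measurable. On $\{\tau_k<\infty\}$ we have $\E[J_k\mid\mathcal H_k]\geq wK/2$. Moreover, by~\eqref{eq:H}, $\log(w/H_{\tau_k})$ is conditionally stochastically dominated by an exponential variable of mean one, and it is at least $\log w$. Hence, on this event, \eqref{eq:K} gives
\[
\E[\zeta_k+1\mid\mathcal H_k]\leq-1,\qquad \E\big[(\zeta_k+1)^2e^{|\zeta_k+1|/2}\mid\mathcal H_k\big]\leq C .
\]
Since $e^v\leq1+v+v^2e^{|v|}$, there is a constant $\alpha\leq1/4$ with $\E[e^{2\alpha(\zeta_k+1)}\mid\mathcal H_k]\leq1$ for all $k$. By the maximal inequality,
\[
\Xi:=\sup_{m\geq0}\exp\Big(\alpha\sum_{k<m}(\zeta_k+1)\Big)
\]
satisfies $\P(\Xi>L)\leq L^{-2}$, and so $\E\,\Xi\leq2$.

\emph{Step 4: the statistic.} For an integer sequence $\mathbf r$ of the form $0\leq r_0<\cdots<r_m=t$, where $m\geq0$, define
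\[
\lambda(\mathbf r):=\frac12\prod_{k<m}\frac{g(r_k,r_{k+1})}{2K},\qquad
D(\mathbf r):=\bigcup_{k<m}\{r\in[r_k,r_{k+1}):g(r,r_{k+1})\geq z\},
\]
and let
\[
T_t:=\sum_{\mathbf r}\lambda(\mathbf r)\prod_{r\in D(\mathbf r)}(1+u\psi_r).
\]
We have $|D(\mathbf r)|\leq mK/z$. Summing over $r_0$, then over $r_1$, and so on, shows that the sequences with a given $m$ have total weight at most $2^{-m-1}$. Hence $\E_\omega T_t\leq1$ by~\eqref{eq:null}. The term $m=0$ gives $T_t\geq1/2$.

Under $\E^x$, the $\psi_r$ with even $r$ are independent, and so are those with odd $r$. As $2\alpha\leq1$, H\"older's inequality and the bound $(1+v)^{-1}\leq1-v+2v^2$ for $|v|\leq1/2$ yield
\begin{equation}\label{eq:product}
\E^x\prod_{r\in D}(1+u\psi_r)^{-\alpha}\leq\prod_{r\in D}\big(\E^x(1+u\psi_r)^{-1}\big)^{\alpha}
\leq\exp\Big(2\alpha u^2|D|-\alpha u\sum_{r\in D}\E^x\psi_r\Big).
\end{equation}
Now take $x=(X_0,\ldots,X_t)$ and $m=\lceil N(x)/K\rceil$, and keep only the term $\mathbf r=(\tau_0,\ldots,\tau_{m-1},t)$ of $T_t$. Since $t\leq\tau_m$, we have $g(r_k,r_{k+1})\geq H_{\tau_k}$ for all $k<m$. A block $k\leq m-2$ is complete, so it contains exactly $J_k$ useful visits. They belong to $D(\mathbf r)$, and they are confirmed visits of $x$ because $\tau_{k+1}<t$. By~\eqref{eq:planted},
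\[
\sum_{r\in D(\mathbf r)}\E^x\psi_r\geq\chi\Big(\sum_{k<m}J_k-K\Big).
\]
Inserting these bounds in~\eqref{eq:product} gives
\[
\E^x[T_t^{-\alpha}]\leq2^\alpha e^{\alpha u\chi K}\exp\Big(\alpha\sum_{k<m}\zeta_k\Big)\leq C\,\Xi\,e^{-\alpha N(x)/K}.
\]
With $\beta:=\alpha/K$, this says that $f_t(X_0,\ldots,X_t)\leq C\,\Xi$. For each fixed path, $f_t$ is $\F_t$-measurable. Thus~\eqref{eq:law} gives
\[
p^*\max_i\langle f_t\rangle_{i,t}\leq\E[f_t(X_0,\ldots,X_t)\mid\F_t]\leq C\,\E[\Xi\mid\F_t].
\]
The right-hand side is a non-negative martingale with mean at most $2C$, so its supremum is controlled.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\textit{Proof of (i):} There are finitely many false states and $y^{(q)}$ is non-decreasing in $q$. It therefore suffices to treat one false state, and then to take the largest $q$, $\kappa$ and $Q_t$ over all of them.

Let $\phi(x):=\mu_{x_0,0}(\theta)l_0^{N(x)}\leq1$. Since $W\geq l_0^N$, H\"older's inequality and~\eqref{eq:paths} give
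\[
y_{i,t}^{(l_0)}(\theta)^{1+\eps}=\langle\phi\rangle_{i,t}^{1+\eps}\leq\langle\phi/U\rangle_{i,t}\,\langle\phi\,U^{1/\eps}\rangle_{i,t}^\eps\leq\mu_{i,t}(\theta)\,\langle U^{1/\eps}\rangle_{i,t}^\eps .
\]
The lower bound follows from~\eqref{eq:Uplus} with $p=1/\eps$, because $\En_\infty<\infty$.

For the upper bound, apply~\eqref{eq:Uminus} with $p=1/(1-\eps)$ and $b=\eps\beta/2$, and put $q:=e^{-\eps\beta/2}$. If $a(x)>0$, H\"older's inequality gives
\[
\E^x\big[U(x)^{-1}e^{-C_0\En_t}T_t^{-\alpha\eps}\big]\leq\big(\E^x[T_t^{-\alpha}]\big)^\eps e^{bN(x)}=f_t(x)^\eps q^{N(x)}.
\]
We average over paths and use H\"older's inequality again, noting that $\mu_{x_0,0}(\theta)q^N\leq1$:
\[
\E_\omega\big[\mu_{i,t}(\theta)e^{-C_0\En_t}T_t^{-\alpha\eps}\big]\leq\big\langle f_t^\eps\,\mu_{x_0,0}(\theta)q^N\big\rangle_{i,t}\leq\Phi^\eps\,y_{i,t}^{(q)}(\theta)^{1-\eps}.
\]
Let $R_{i,t}$ be the variable in brackets divided by the right-hand side, with $0/0:=0$. The right-hand side is $\F_\infty$-measurable, so $\E_\omega R_{i,t}\leq1$. Then $Q_t:=1+T_t+\sum_iR_{i,t}$ satisfies $\E_\omega Q_t\leq n+2$, and
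\[
\mu_{i,t}(\theta)\leq e^{C_0\En_\infty}\Phi^\eps\,Q_t^2\,y^{(q)}_{i,t}(\theta)^{1-\eps}.
\]

\textit{Proof of (ii):} Let $q$, $\kappa_0$ and $Q_t$ be given by (i) with $\eps/2$ in place of $\eps$. They also satisfy (i) for $\eps$, which implies the lower bound in (ii). It remains to remove $Q_t$ from the upper bound.

By Jensen's inequality, $\E[1/M_{i,t}\mid\B_t\vee\F_{t+1}]\geq1$, so Bayesian updating does not decrease the belief in $\Theta^*$ on average. By~\eqref{eq:aps},
\[
Z_t:=\sum_{\theta\notin\Theta^*}\pi^T(t)\mu_t(\theta)
\]
is therefore a non-negative supermartingale for $\{\B_t\}$. It satisfies $p^*\Delta(t)\leq Z_t\leq|\Theta|\Delta(t)$. For $k\geq0$, let $\sigma_k$ be the first time at which $Y_q(t)\leq e^{-k}$, and put
\[
Q^*:=\sum_{k:\,\sigma_k<\infty}\frac{Q_{\sigma_k}}{(k+1)^2},\qquad
Z^*:=\sup_{k:\,\sigma_k<\infty}\ \sup_{t\geq\sigma_k}\frac{Z_t}{(k+1)^2Z_{\sigma_k}} .
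\]
The $\sigma_k$ are $\F_\infty$-measurable, so $\E Q^*\leq C$. They are also stopping times, so the maximal inequality and a union bound show that $Z^*$ is controlled. If $e^{-k-1}<Y_q(t)\leq e^{-k}$, then $t\geq\sigma_k$, and
\[
\Delta(t)\leq C(k+1)^2Z^*\Delta(\sigma_k)\leq C\kappa_0Z^*(Q^*)^2(k+1)^6e^{-k(1-\eps/2)}\leq C\kappa_0Z^*(Q^*)^2\,Y_q(t)^{1-\eps}.
\]
If $Y_q(t)=0$, then $\Delta(t)=0$ by~\eqref{eq:paths}.

\textit{Proof of (iii):} The preceding arguments allow us to take $\log\kappa=C\big(1+\En_\infty+\log(1+Z)\big)$, where $Z$ is the maximum of the controlled variables used above. Since $\P(Z>e^h)\leq Ce^{-h}$, the assertion follows from Lemma~\ref{lem:energy}. \qed

\subsection*{Proof of Theorem~\ref{thm:epochs}}

Take $q$ from Theorem~\ref{thm:main} with $\eps=1/2$. Fix a false state $\theta$ and write $y_t:=y_t^{(q)}(\theta)$. Then $y_{t+1}=A(t)y_t-k_t$, where $k_{j,t}:=(1-q)a_{jj}(t)y_{j,t}$ for $j\in\I_\theta$ and $k_{j,t}:=0$ otherwise.

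Let $[t_s,t_f]$ be a $\gamma$-epoch, and let $i$ maximize $y_{i,t_s}$. There are $j\in\I_\theta$ and $t\in(t_s,t_f]$ with $(A(t:t_s))_{ji}\geq\gamma$ and $a_{jj}(t)>0$. Hence
\[
y_{j,t}\geq\gamma\|y_{t_s}\|_\infty-\sum_{r=t_s}^{t-1}\|k_r\|_1\qquad\text{and}\qquad\|k_t\|_1\geq(1-q)\delta\,y_{j,t}.
\]
Together, these inequalities give
\begin{equation}\label{eq:loss}
\sum_{r=t_s}^{t_f}\|k_r\|_1\geq(1-q)\delta\gamma\,\|y_{t_s}\|_\infty .
\end{equation}
Put $\nu_t:=p^*\|k_t\|_1/\|y_t\|_\infty$, with $0/0:=0$. The norm $\|y_t\|_\infty$ is non-increasing, so~\eqref{eq:loss} implies $\sum_{r<t}\nu_r\geq p^*(1-q)\delta\,\Gamma(t)$ whenever $y_t\neq0$. On the other hand, $\pi^T(t+1)A(t)y_t\leq\|y_t\|_\infty$, and therefore
\[
\pi^T(t+1)y_{t+1}\leq\pi^T(t+1)A(t)y_t-\nu_t\|y_t\|_\infty\leq e^{-\nu_t}\pi^T(t+1)A(t)y_t .
\]
By~\eqref{eq:aps}, $\pi^T(t)y_t\exp(\sum_{r<t}\nu_r)$ is a non-negative supermartingale with initial value at most $1$. It follows that $\sup_tY_q(t)\exp(p^*(1-q)\delta\,\Gamma(t))$ is controlled. Parts (ii) and (iii) of Theorem~\ref{thm:main} complete the proof. \qed

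\section{APPLICATIONS}\label{sec:applications}

\subsection{Learning with Sparse Communication}\label{sec:sparse}

Because the powers in Theorem~\ref{thm:main} can be taken arbitrarily close to $1$, the theorem gives the exact exponent whenever $\log Y_q(t)\to-\infty$ with a leading term that does not depend on $q$. We illustrate this with the model of~\cite{liu},
\[
A(t)=(1-\eta(t))I+\eta(t)A ,
\]
where $A$ is a fixed irreducible stochastic matrix with positive diagonal. The learning result of~\cite{liu} assumes $\inf_t\eta(t)>0$. We consider the opposite regime, and we let $\eta(t)\in[0,1]$ be any random sequence that is independent of the signals. Put $\Sigma(t):=\sum_{r<t}\eta(r)$.

\begin{corollary}\label{cor:sparse}
Suppose that all priors are positive and that $\mathcal U_\theta:=[n]\setminus\I_\theta$ is non-empty for some false $\theta$. Let $\rho\in(0,1)$ be the largest spectral radius of the principal submatrices of $A$ indexed by these non-empty sets. Suppose that, almost surely, $\Sigma(t)\to\infty$ and
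\begin{equation}\label{eq:sparse}
\sum_{r<t}\eta(r)\eta(r+k)=o(\Sigma(t))\quad\text{for each }k\geq1 .
\end{equation}
Then, almost surely,
\[
\log\Delta(t)=(1+o(1))\sum_{r<t}\log\big(1-(1-\rho)\eta(r)\big).
\]
\end{corollary}

\begin{proof}
Assumptions~\ref{a:prior}--\ref{a:gap} hold with $\delta=\min_iA_{ii}$ and with $\pi(t)$ equal to the left Perron vector of $A$. Let $F(t)$ be the sum in the assertion. It lies between $\Sigma(t)\log\rho$ and $-(1-\rho)\Sigma(t)$. By Theorem~\ref{thm:main}(ii), applied along a sequence $\eps\downarrow0$, it suffices to prove $\log Y_q(t)=F(t)+o(\Sigma(t))$ for each $q\in(0,1)$. Write $y_t:=y^{(q)}_t(\theta)$, and let $A_\theta$ be the submatrix of $A$ indexed by $\mathcal U_\theta$.

Choose $\theta$ attaining $\rho$, and a corresponding non-negative eigenvector $v$ of $A_\theta$ that is dominated by the priors. By induction, $y_t\geq e^{F(t)}v$ on $\mathcal U_\theta$. This gives the lower bound.

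For the upper bound, take any false $\theta$ and any $\rho'\in(\rho,1)$. The vector $v:=\sum_{k\geq0}(A_\theta/\rho')^k\allone$ satisfies $v\geq\allone$ and $A_\theta v\leq\rho'v$. Let $V$ be its largest entry, with $V:=1$ if $\mathcal U_\theta=\emptyset$, and let $b:=1-(1-q)\delta$. Starting from $g_0=z_0=1$, define
\[
\phi_t:=1-(1-\rho')\eta(t)+\eta(t)z_t,\qquad g_{t+1}:=\phi_tg_t,\qquad z_{t+1}:=\frac{bz_t+V\eta(t)}{\phi_t}.
\]
An informed agent's row of the discounted matrix has sum at most $b$ and puts weight at most $\eta(t)$ on $\mathcal U_\theta$. Induction therefore gives $y_t\leq g_tv$ on $\mathcal U_\theta$ and $y_t\leq g_tz_t\allone$ on $\I_\theta$.

We have $\phi_t\geq\rho'$ always, and $\phi_t\geq1$ when $z_t\geq1$. Hence $z_t$ is bounded. As $1/\phi_t\leq1+\eta(t)/\rho'$, it follows that $z_{t+1}\leq bz_t+V'\eta(t)$ for some finite $V'$. By~\eqref{eq:sparse} and dominated convergence,
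\[
\sum_{r<t}\eta(r)z_r\leq\frac1{1-b}+V'\sum_{k\geq1}b^{k-1}\sum_{r<t}\eta(r)\eta(r+k)=o(\Sigma(t)).
\]
Thus $\log g_t\leq F(t)+\rho^{-1}(\rho'-\rho)\Sigma(t)+o(\Sigma(t))$. Letting $\rho'\downarrow\rho$ finishes the proof.
\end{proof}

If $\eta(t)\to0$ and $\Sigma(t)\to\infty$, the corollary gives $\Delta(t)=\exp(-(1-\rho+o(1))\Sigma(t))$. If instead $\eta(t)\in\{0,1\}$ and the gaps between successive ones tend to infinity, it gives $\Delta(t)=\rho^{(1+o(1))\Sigma(t)}$.

In the second case, suppose that all entries of $A$ are at least $\gamma$. Each time with $\eta(t)=1$ then starts a $\gamma$-epoch $[t,t+1]$, and every epoch contains such a time. Hence $\gamma\Sigma(t)-O(1)\leq\Gamma(t)\leq\Sigma(t)$, and the order of the exponent in Theorem~\ref{thm:epochs} cannot be improved.

\subsection{Learning via Diffusion and Adaptation}

In the diffusion rule of~\cite{zs}, the agents average their updated beliefs:
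\begin{equation}\label{eq:diffusion}
\mu_{i,t+1}(\theta)=\sum_ja_{ij}(t)\,\mathrm{BU}_{j,t+1}(\theta).
\end{equation}
For this rule no condition on self-confidences is needed.

\begin{corollary}
Let the beliefs follow~\eqref{eq:diffusion}. Suppose Assumptions~\ref{a:prior}--\ref{a:indep} hold and $l(s|\theta^*)>0$ for all $s\in S$. Then Theorems~\ref{thm:main} and~\ref{thm:epochs} hold, where $A_{\theta,q}(t)$ is now obtained by multiplying the columns of $A(t)$ indexed by $\I_\theta$ by $q$.
\end{corollary}

\begin{proof}
We double the network, in the spirit of~\cite{pft}. Agent $n+i$ has the prior and the likelihoods of agent $i$, and the two halves observe independent copies of the signal sequence. The $2n$ agents follow~\eqref{eq:rule} with
\[
\tilde A(2t):=I,\qquad\tilde A(2t+1):=\begin{pmatrix}0&A(t)\\A(t)&0\end{pmatrix}.
\]
Read the beliefs at time $2t$ from the first half for even $t$ and from the second half for odd $t$, or the other way round. Either reading is a copy of the process~\eqref{eq:diffusion}. Assumptions~\ref{a:prior}--\ref{a:indep} and~\ref{a:gap}(b) hold with $\delta=1$, if at times $2t$ and $2t+1$ we use the $\sigma$-field $\F_t$ and the vector $\frac12(\pi(t),\pi(t))$. The discounted vector at time $2t$ consists of two copies of $y_t^{(q)}(\theta)$. So Theorem~\ref{thm:main} transfers, with the lower bound in (ii) following from (i).

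In the proof of Theorem~\ref{thm:epochs} we now have $y_{t+1}=A(t)(y_t-k_t)$, with $k_{j,t}=(1-q)y_{j,t}$ for $j\in\I_\theta$. Then~\eqref{eq:loss} holds with $\delta=1$, the variable $\nu_t$ is $\F_t$-measurable, and $\E[\pi^T(t+1)y_{t+1}\mid\F_t]=\pi^T(t)(y_t-k_t)\leq e^{-\nu_t}\pi^T(t)y_t$. The rest is unchanged.
\end{proof}

\subsection{Failure of Learning without Assumption~\ref{a:gap}}

In both examples below, $\Theta=\{\theta^*,+,-\}$ and every prior is $(\frac12,\frac14,\frac14)$. An \emph{observer} is an agent with signals $s\in\{-1,1\}$ and likelihoods $l_i(s|\theta^*)=1/2$ and $l_i(s|\pm)=(2\pm s)/4$. A single observer is observationally self-sufficient, and $\theta^*$ is identifiable. Put $J:=(\allone\allone^T-I)/(n-1)$.

Both chains are deterministic and doubly stochastic, have $A(2:0)=J^2>0$, and contain infinitely many $\frac14$-epochs of duration at most $2$. They therefore satisfy all the hypotheses of Theorem~1 of~\cite{pft}.

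\begin{example}[Correlated signals]\label{eg:correlated}
Take four observers with $\omega_{2,t}=-\omega_{1,t}$ and $\omega_{4,t}=-\omega_{3,t}$. Let $A(0)=A(1)=J$. From then on, let $A(t)=I$ at even times. At odd times, agents $1$ and $2$ adopt the average belief of agents $3$ and $4$, and vice versa. Each interval $[2t+1,2t+2]$ with $t\geq1$ is a $\frac12$-epoch.

The Bayesian update of the prior after a signal $s$ is $(\frac12,\frac{2+s}8,\frac{2-s}8)$, and averaging over $s$ and $-s$ restores the prior. Hence $\mu_{i,t}(\theta^*)=1/2$ forever. All self-confidences are $0$ or $1$, so only the support requirement of Assumption~\ref{a:gap}(b) is violated.
\end{example}

\begin{example}[Small self-confidences]\label{eg:vanishing}
Let $n=3$. Agent $1$ is an observer, and agents $2$ and $3$ have one-point signal spaces, so the support requirement holds. Fix $k_0\in\N$. Stage $k\geq1$ of the chain consists of $J$, $J$, $I$ and the permutation matrix that exchanges agents $1$ and $3$, followed by $L$ copies of
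\[
\begin{pmatrix}a&1-a&0\\1-a&a-b&b\\0&b&1-b\end{pmatrix},\qquad\text{where }a=\eps_k^4,\quad b=\eps_k^6,\quad L=\eps_k^{-7},\quad\eps_k=2^{-k-k_0}.
\]
The first three times of each stage form a $\frac14$-epoch. The belief produced by the full Bayesian update is stored at agent $3$ and released so slowly that agent $1$ hardly ever makes a noticeable forecast error. Lemma~\ref{lem:example} shows that for large $k_0$, with probability at least $1/2$, no agent's belief in $\theta^*$ ever exceeds $3/4$.
\end{example}

The gap in the argument of~\cite{pft} lies in the induction for its Lemma~1. The induction hypothesis controls a forecast error at time $t+1$ multiplied by $a_{ii}(t+1)$, but it is used with the multiplier $a_{ii}(t)$. Under strong feedback this makes no difference.

\section{CONCLUSIONS AND FUTURE DIRECTIONS}\label{sec:conclusion}

For exogenous Class $\pstar$ networks that satisfy our threshold condition and do not exclude the truth, the order of the learning exponent can be read off from the discounted products of the realized matrices. The signals affect this order only through the sets of informed agents. The comparison gives decay at least exponential in the accumulated strength of the epochs, without independence in time or a bound on their durations, and it gives the exact exponent in the sparse regime of Corollary~\ref{cor:sparse}.

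Two questions remain. We have not optimized the constants, and their best dependence on $p^*$ and on the signal model is left open. Also, the statistic of Lemma~\ref{lem:key} uses the later behavior of the network to select earlier signals. A different argument would therefore be needed for networks that react to the agents' beliefs.

\section*{Appendix: Relevant Lemmas}

Assumptions~\ref{a:prior}--\ref{a:gap} are in force in Lemmas~\ref{lem:energy}--\ref{lem:probe}. Write $\B_t^+:=\B_t\vee\F_{t+1}$. The variables $A(t)$, $\pi(t+1)$ and $d_t$ are $\B_t^+$-measurable, and $\E[M_{i,t}\mid\B_t^+]=1$.

\begin{lemma}\label{lem:energy}
Almost surely $\En_\infty<\infty$. If $\ell<\infty$, then $\P(\En_\infty>Ch(h+\ell))\leq2e^{-h}$ for all $h\geq1$.
\end{lemma}

\begin{proof}
Suppose first that $\ell<\infty$. Put $L_t:=-\sum_i\pi_i(t)\log\mu_{i,t}(\theta^*)$ and $R_t:=\sum_i\pi_i(t)/\mu_{i,t}(\theta^*)$. For a convex function $\phi$, \eqref{eq:rule} gives
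\[
\phi(\mu_{i,t+1}(\theta^*))\leq a_{ii}(t)\,\phi\big(\mu_{i,t}(\theta^*)/M_{i,t}\big)+\sum_{j\neq i}a_{ij}(t)\,\phi(\mu_{j,t}(\theta^*)).
\]
Taking $\phi(v)=1/v$ and using~\eqref{eq:aps} shows that $R_t$ is a supermartingale. Next take $\phi=-\log$. The quantity $\E[-\log M_{i,t}\mid\B^+_t]$ is the relative entropy of $l_i(\cdot|\theta^*)$ with respect to $m_{i,t}$. It is non-negative, and by Pinsker's inequality it is at least $2l_0^2d_t^2$ for an agent attaining $d_t$. Hence $L_t+c_0\En_t$ is a non-negative supermartingale, where $c_0:=2p^*\delta l_0^2$. In particular, $\En_\infty<\infty$ almost surely.

For general priors, start the same argument at a time $t_0$ on the event $\{\min_i\mu_{i,t_0}(\theta^*)\geq1/k\}$. By Assumption~\ref{a:prior}, countably many such events cover almost every outcome. This proves the first assertion.

For the second, $L_t\leq\log R_t$ and $R_0\leq e^\ell$, so $\P(\sup_tL_t>h+\ell)\leq e^{-h}$. Put $v:=e(h+\ell)/c_0$ and $\sigma_0:=0$, and let $\sigma_{k+1}$ be the first time at which $\En_t\geq\En_{\sigma_k}+v$. On $\{\sigma_k<\infty,\ L_{\sigma_k}\leq h+\ell\}$, Markov's inequality gives $\P(\sigma_{k+1}<\infty\mid\B_{\sigma_k})\leq1/e$. Therefore $\P(\sigma_{\lceil h\rceil}<\infty)\leq2e^{-h}$. If $\sigma_{\lceil h\rceil}=\infty$, then $\En_\infty\leq\lceil h\rceil(v+l_0^{-2})$, because $d_t\leq1/l_0$.
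\end{proof}

\begin{lemma}\label{lem:normalizer}
For all constants $p\geq1$ and $b>0$, there is a constant $C_0$ for which~\eqref{eq:Uplus} and~\eqref{eq:Uminus} hold.
\end{lemma}

\begin{proof}
Choose $C_1$ such that $M^{\pm p}\leq1\pm p(M-1)+C_1(M-1)^2$ for $M\in[l_0,1/l_0]$, and put $C_0:=C_1+p^2/(4b)$.

The vector $v_t$ with entries $\langle U^p\rangle_{i,t}$ satisfies $v_0=\allone$ and
\[
v_{i,t+1}=a_{ii}(t)M_{i,t}^pv_{i,t}+\sum_{j\neq i}a_{ij}(t)v_{j,t}.
\]
Hence $\E[v_{t+1}\mid\B_t^+]\leq e^{C_0d_t^2}A(t)v_t$. So $e^{-C_0\En_t}\pi^T(t)v_t$ is a non-negative supermartingale that starts at $1$, which proves~\eqref{eq:Uplus}.

Now let $a(x)>0$, and suppose that $x$ stays at agent $j$ at time $r$. Then $|M_{j,r}-1|\leq d_r$. Work under $\E^x$ and condition on $\omega_1,\ldots,\omega_r$. If $r$ is not a visit, then $M_{j,r}$ has conditional mean one, so $M_{j,r}^{-p}$ has conditional mean at most $e^{C_0d_r^2}$. If $r$ is a visit, the latter mean is at most $1+pd_r+C_1d_r^2\leq e^{b+C_0d_r^2}$. Successive conditioning proves~\eqref{eq:Uminus}.
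\end{proof}

\begin{lemma}\label{lem:probe}
There are a constant $\chi\leq1$ and functions $\psi_r$ of $(\omega_{r+1},\omega_{r+2})$ with $|\psi_r|\leq1$ that satisfy~\eqref{eq:null} and~\eqref{eq:planted}.
\end{lemma}

\begin{proof}
For $s\in S$ put $\varphi_i(s):=l_i(s_i|\theta)/l_i(s_i|\theta^*)-1$, and let $(f,f'):=\sum_sl(s|\theta^*)f(s)f'(s)$. Each $\varphi_i$ has mean zero, and it is non-constant exactly when $i\in\I_\theta$. If $f$ has mean zero, then $\E^xf(\omega_{r+1})$ equals $(f,\varphi_{x_r})$ when $r$ is a visit of $x$, and equals $0$ otherwise.

In case (a), let $\psi_r:=n^{-1}l_0^2\sum_i\varphi_i(\omega_{r+1})\varphi_i(\omega_{r+2})$. Then $\E^x\psi_r=0$ unless both $r$ and $r+1$ are visits. If they are, they occur at the same agent $j\in\I_\theta$, and
\[
\E^x\psi_r=n^{-1}l_0^2\sum_i(\varphi_i,\varphi_j)^2\geq n^{-1}l_0^2(\varphi_j,\varphi_j)^2>0 .
\]

In case (b), the form $(\cdot,\cdot)$ is positive definite. The $\varphi_j$ with $j\in\I_\theta$ are non-constant functions of distinct coordinates, so they are linearly independent. Their span therefore contains a function $\psi$ with $|\psi|\leq1$ for which all the $(\psi,\varphi_j)$, $j\in\I_\theta$, equal the same positive number. Let $\psi_r:=\psi(\omega_{r+1})$.

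In both cases $\{\psi_r\}$ is a martingale difference sequence under $\P$, which gives~\eqref{eq:null}.
\end{proof}

\begin{lemma}\label{lem:example}
In Example~\ref{eg:vanishing}, let $\tau$ be the first time at which some $\mu_{i,t}(\theta^*)$ lies outside $[\frac14,\frac34]$. Then $\P(\tau<\infty)\leq C2^{-k_0}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Suppressing the time index, write $p_i:=\mu_i(\theta^*)$ and $v_i:=\mu_i(+)-\mu_i(-)$. After a signal $s$, the Bayesian update of agent $1$ has coordinates
\[
p_1'=\frac{p_1}{1+sv_1/2},\qquad v_1'=\frac{v_1+s(1-p_1)/2}{1+sv_1/2}.
\]
Averaging over $s$ gives
\begin{equation}\label{eq:onestep}
\E\big[(p_1'-\tfrac12)^2\mid\B_t\big]\leq(p_1-\tfrac12)^2+Cv_1^2,\qquad\E[v_1'\mid\B_t]=(1-g)v_1,\quad g:=\frac{1-p_1-v_1^2}{4-v_1^2}.
\end{equation}
Since $|v_1|\leq1-p_1$, we have $3/64\leq g\leq1/4$ before time $\tau$. Put
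\[
V_t:=\E[(v_1^2+v_2^2)1_{\{t<\tau\}}],\qquad V_t':=\E[v_3^21_{\{t<\tau\}}].
\]

Consider one of the last $L$ steps of stage $k$. The new values of $v_1$ and $v_2$ are $v_2+a(v_1'-v_2)$ and $v_1+a(v_2-v_1)+b(v_3-v_2)$. The sum of their squares has conditional mean at most
\[
v_1^2+v_2^2-2a\big[(v_1-v_2)^2+gv_1v_2\big]+4b|v_1|+Ca^2 .
\]
Before time $\tau$, the bracket is at least $g(v_1^2+v_2^2)/2$. Also $4b|v_1|\leq gav_1^2/2+8a^2/g$, because $b=a^{3/2}$. Treating $v_3$ by convexity, we obtain
\[
V_{t+1}\leq(1-ca)V_t+Ca^2,\qquad V_{t+1}'\leq(1-b)V_t'+bV_t .
\]
If these $L$ steps begin at time $t_0$, summing the first inequality gives
\begin{equation}\label{eq:relax}
a\sum_{t=t_0}^{t_0+L-1}V_t\leq C(V_{t_0}+La^2)=C(V_{t_0}+\eps_k).
\end{equation}
Using only $V_{t_0}\leq2$, we find that at the end of the stage $V\leq2e^{-caL}+Ca$ and $V'\leq e^{-bL}+Cb/a$. Both bounds are at most $C\eps_k$.

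As $V_0=V_0'=0$ and $\eps_{k-1}=2\eps_k$, every stage $k$ thus begins with $V+V'\leq C\eps_k$. The two steps $J$ do not increase $\sum_iv_i^2$. The step $I$ changes only the belief of agent $1$, which the permutation then hands to agent $3$. Hence $V_t\leq C\eps_k$ both at the step $I$ and at $t=t_0$. Together with~\eqref{eq:relax}, this gives
\[
\sum_ta_{11}(t)V_t\leq C\sum_k\eps_k\leq C2^{-k_0}.
\]

Finally, let $Z_t:=\sum_i(\mu_{i,t}(\theta^*)-\frac12)^2$. By convexity, double stochasticity and~\eqref{eq:onestep}, we have $\E[Z_{t+1}\mid\B_t]\leq Z_t+Ca_{11}(t)v_1^2$. Since $Z_0=0$, it follows that $\E Z_{\min(t,\tau)}\leq C2^{-k_0}$ for all $t$. On $\{\tau<\infty\}$ we have $Z_\tau\geq1/16$, and the lemma follows.
\end{proof}

\end{document}
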